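\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Dykstra's algorithm with level sets: Lower bounds]{Lower bounds for the distributed Dykstra's algorithm with level sets when the dual iterates are unbounded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68W15, 65K05, 90C25, 41A25}
\keywords{Distributed optimization, level sets, Dykstra's algorithm, lower bounds}

\begin{abstract}
The known $O(1/n^{1/3})$ rate for the duality gap of the distributed Dykstra's algorithm with level sets assumes bounded dual iterates. We drop this assumption for best approximation problems in which a dual solution exists, each level set has a Slater point, and the sets are visited one at a time, each of them in every round of at most $w$ steps. For polyhedral data with one level set, the $O(1/n^{1/3})$ rate still holds, and the exponent $1/3$ cannot be increased, even for a periodic order. With two or more level sets and an order that may change between rounds, the worst case exponent is of order $1/w$, already for polyhedra in $\mathbb{R}^{6}$.
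\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\bar{x}$ be a point of a Euclidean space $X$, and let $\{C_{\alpha}\}_{\alpha\in\mathcal{A}}$ be finitely many closed convex subsets of $X$ with a common point. We are interested in the problem
\begin{equation}\label{eq:primal}
\min\Big\{f(x):=\tfrac12\|x-\bar{x}\|^{2}\;:\;x\in\bigcap_{\alpha\in\mathcal{A}}C_{\alpha}\Big\},
\end{equation}
whose solution we call $x^{*}$. Dykstra's algorithm \cite{Dyk83,BD85} solves \eqref{eq:primal} by projecting onto one set at a time, and it amounts to block coordinate ascent on the dual \cite{Han88}. Suppose now that some of the sets are given as
\begin{equation}\label{eq:level}
C_{\alpha}=\{x:g_{\alpha}(x)\le0\},
\end{equation}
where only values and subgradients of the convex function $g_{\alpha}:X\to\mathbb{R}$ are available. The projection onto $C_{\alpha}$ can then be replaced by a projection onto two halfspaces, one from a new subgradient and one that summarizes the earlier steps \cite{BCRZM03}.

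Pang \cite{Pan18b}, building on \cite{Pan18a}, studied this replacement in the distributed Dykstra's algorithm. By \cite[Theorem 4.2]{Pan18b}, the duality gap after $n$ rounds is $O(1/n^{1/3})$ if each $g_{\alpha}$ takes a negative value, a dual solution exists, and the dual iterates are bounded. The first two conditions concern the data. The third concerns the run, and one would like to do without it.

Polyhedra look like the easiest case for this. A dual solution always exists, and exact projections give linear convergence \cite{DH94}, even when the order changes from one round to the next \cite{Pan17}. (See \cite{WP23,Par26} for more recent rates with exact projections.) With subgradient halfspaces, the closest lower bounds that we know of are in \cite[Section 7]{Pan15}. They are a $1/n$ rate on an intersection of two halfspaces, and slower rates on problems that lack a linear error bound. We are not aware of an earlier feasible polyhedral example that is slower than $1/n$.

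\subsection{Contributions of this paper}

We show that subgradient halfspaces can drive the dual iterates to infinity on polyhedral problems, and we find out how much this slows the algorithm. All the results are for Algorithm \ref{alg:main}, in which a round has at most $w$ steps and visits every set. We keep the two conditions on the data (Assumption \ref{assu:data}).
\begin{enumerate}
\item If the data are polyhedral and only one set is treated as a level set, then the gap is $O(1/n^{1/3})$ (Theorem \ref{thm:one-upper}). For every $\varepsilon>0$, there is such a problem in $\mathbb{R}^{4}$, on a star graph and with a periodic order, for which both the gap and the distance to $x^{*}$ are at least a positive multiple of $n^{-1/3-\varepsilon}$ (Theorem \ref{thm:one-lower}).
\item For any number of level sets, polyhedral or not, the gap is $O(n^{-1/(4w+1)})$ (Theorem \ref{thm:general}). For all large $w$, there is a polyhedral problem in $\mathbb{R}^{6}$, on a star graph and with two level sets, for which both the gap and the distance to $x^{*}$ are at least a positive multiple of $n^{-C/w}$ (Theorem \ref{thm:two-lower}). Here $C$ is an absolute constant, and each round follows one of two fixed orders.
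\end{enumerate}
So the boundedness assumption cannot be removed from \cite[Theorem 4.2]{Pan18b}, even if $1/3$ is replaced by any other fixed positive exponent. For one polyhedral level set among polyhedra it can be removed, and then $1/3$ is exactly the right exponent.

Our upper bounds weigh the growth of the dual iterates against the decrease of the gap. This strategy was used for greedy approximation by DeVore and Temlyakov \cite{DT96}, and for alternating projections by Borodin and Kopeck\'{a} \cite{BK20}. Theorem \ref{thm:general} is an adaptation of their argument. Our first example turns a vector with little loss of length by projecting it through a fan of subspaces, a device familiar from the study of products of projections; see for example \cite{KP17}.

\subsection{Notation}

We write $P_{C}$, $d(\cdot,C)$ and $N_{C}(\cdot)$ for the projection, the distance and the normal cone. In Sections \ref{sec:prelim}--\ref{sec:one}, $a\lesssim b$ means that $a$ is at most a constant times $b$. The constants in $\lesssim$ and $O(\cdot)$ may depend on the data, the starting point and $w$, but not on the iteration. We translate so that $x^{*}=0$.

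\section{Preliminaries from \texorpdfstring{\cite{Pan18b}}{[Pan18b]}}\label{sec:prelim}

In this section, we recall the algorithm and record some elementary facts about it. Let $I\subset\mathcal{A}$ be the set of indices whose sets are treated as level sets \eqref{eq:level}.

\begin{assumption}\label{assu:data}
For each $\alpha\in I$, $\inf g_{\alpha}<0$. Moreover, a dual solution exists, that is, $\bar{x}-x^{*}=\sum_{\alpha}z_{\alpha}^{*}$ for some $z_{\alpha}^{*}\in N_{C_{\alpha}}(x^{*})$.
\end{assumption}

The second condition is automatic when all the $C_{\alpha}$ are polyhedra.

\begin{alg}\label{alg:main}
The state consists of dual vectors $z_{\alpha}\in X$ and sets $O_{\alpha}\supset C_{\alpha}$. For $\alpha\notin I$, $O_{\alpha}=C_{\alpha}$. For $\alpha\in I$, $O_{\alpha}$ is a halfspace or $X$. Let
\[
x:=\bar{x}-\sum_{\alpha}z_{\alpha}\quad\text{and}\quad\sigma_{\alpha}:=\sup_{p\in O_{\alpha}}\ip{z_{\alpha}}{p}.
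\]
Start from any state in which all the $\sigma_{\alpha}$ are finite. There are two kinds of steps.
\begin{itemize}
\item A \emph{projection at $\alpha\in\mathcal{A}$} sets $x^{+}=P_{O_{\alpha}}(x+z_{\alpha})$ and $z_{\alpha}^{+}=x+z_{\alpha}-x^{+}$.
\item A \emph{cut at $\alpha\in I$} is allowed when $x=P_{O_{\alpha}}(x+z_{\alpha})$. Take $a\in\partial g_{\alpha}(x)$, and let $x^{+}$ be the projection of $x+z_{\alpha}$ onto
\[
O_{\alpha}\cap\{p:g_{\alpha}(x)+\ip{a}{p-x}\le0\}.
\]
Set $z_{\alpha}^{+}=x+z_{\alpha}-x^{+}$ and $O_{\alpha}^{+}=\{p:\ip{z_{\alpha}^{+}}{p-x^{+}}\le0\}$.
\end{itemize}
The steps are grouped into rounds $n=1,2,\dots$. Each round has at most $w$ steps, and includes a projection at every $\alpha\notin I$ and a cut at every $\alpha\in I$.
\end{alg}

The duality gap is $h:=f(x^{*})-F$, where $F:=\frac12\|\bar{x}\|^{2}-\frac12\|x\|^{2}-\sum_{\alpha}\sigma_{\alpha}$. We write $h^{n}$ and $x^{n}$ for the values of $h$ and $x$ at the start of round $n$.

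\begin{example}\label{exa:distributed}
(The distributed problem) Let $(V,E)$ be a connected graph, $X=(\mathbb{R}^{d})^{V}$ and $\mathcal{A}=V\cup E$. The set of an edge is the subspace where the components at its two ends agree, so a projection there averages these two components. The set of a node constrains only the component at that node, and $I\subset V$. We call this a \emph{distributed problem in $\mathbb{R}^{d}$}, and we regard the data and the dual vector of a node as objects in $\mathbb{R}^{d}$.
\end{example}

\begin{rem}\label{rem:compare}
Algorithm \ref{alg:main} is \cite[Algorithms 3.4 and 3.5]{Pan18b} with $V=V_{2}\cup V_{5}$ and $I=V_{5}$, and $h^{n}$ is the quantity estimated there. That paper also allows functions other than indicators, coupled steps over several sets, and rounds that omit edges. Our upper bounds do not cover these options, and our examples do not need them. Line 5 of \cite[Algorithm 3.4]{Pan18b} redistributes the dual vectors of the edges, which has no effect on $x$ or $h$.
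\end{rem}

Expanding the squares gives
\begin{equation}\label{eq:identity}
h+f(p)-f(x^{*})=\tfrac12\|x-p\|^{2}+\sum_{\alpha}\big[\sigma_{\alpha}-\ip{z_{\alpha}}{p}\big]\quad\text{for all }p\in X.
\end{equation}
The bracket with index $\alpha$ is nonnegative if $p\in O_{\alpha}$. In particular, $h=\frac12\|x\|^{2}+\sum_{\alpha}\sigma_{\alpha}$, and all the $\sigma_{\alpha}$ are nonnegative. Let $x_{\alpha}$ be the value of $x$ just after the latest step at $\alpha$. Then $\sigma_{\alpha}=\ip{z_{\alpha}}{x_{\alpha}}$.

\begin{lem}\label{lem:basic}
Suppose Assumption \ref{assu:data} holds.
\begin{enumerate}
\item Every step satisfies $h-h^{+}\ge\frac12\|x^{+}-x\|^{2}$. In particular, $x$ stays bounded.
\item For a cut at $\alpha$ with $z_{\alpha}\ne0$, there are $\theta,\beta\ge0$ such that
\begin{equation}\label{eq:aggregate}
\ip{z_{\alpha}^{+}}{p}-\sigma_{\alpha}^{+}=\theta\big[\ip{z_{\alpha}}{p}-\sigma_{\alpha}\big]+\beta\big[g_{\alpha}(x)+\ip{a}{p-x}\big]\quad\text{for all }p
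\end{equation}
and $\beta g_{\alpha}(x)\le2(h-h^{+})$. If $g_{\alpha}(x)\le0$, we can take $\beta=0$.
\item Let $L$ be the length of the path of the primal iterate over consecutive steps that include a whole round and end at $x$. Then $\|x-x_{\alpha}\|\le L$ and $d(x,C_{\alpha})\lesssim L$ for all $\alpha$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply \eqref{eq:identity} with $p=x^{+}$ before and after the step. The bracket with index $\alpha$ is nonnegative before and zero after, which gives (1).

In (2), we have $O_{\alpha}=\{p:\ip{z_{\alpha}}{p}\le\sigma_{\alpha}\}$, so \eqref{eq:aggregate} is the KKT condition for the projection. Since $\ip{z_{\alpha}}{x}=\sigma_{\alpha}$, applying \eqref{eq:identity} with $p=x$ before and after the cut gives $h-h^{+}=\beta g_{\alpha}(x)-\frac12\|x^{+}-x\|^{2}$. Add the inequality in (1). If $g_{\alpha}(x)\le0$, the cut changes nothing.

In (3), only the bound on $d(x,C_{\alpha})$ for $\alpha\in I$ needs a proof. If a cut at $\alpha$ moves $q$ to $q^{+}$, then $g_{\alpha}(q)\le\ip{a}{q-q^{+}}\lesssim L$. Fix $q_{0}$ with $g_{\alpha}(q_{0})<0$. By convexity, $d(q,C_{\alpha})\le\max\{g_{\alpha}(q),0\}\|q-q_{0}\|/|g_{\alpha}(q_{0})|\lesssim L$. Finally, $\|x-q\|\le L$.
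\end{proof}

We also need a standard fact about recurrences.

\begin{lem}\label{lem:recur}
Let $c>0$ and $q\ge1$. If a nonnegative sequence satisfies $a_{n}\ge a_{n+1}+ca_{n+1}^{q+1}$ for all $n$, then $a_{n}=O(n^{-1/q})$.
\end{lem}

\begin{proof}
As long as the terms are positive, $a_{n}^{-q}\le a_{n+1}^{-q}/(1+ca_{n+1}^{q})$. Hence $a_{n+1}^{-q}-a_{n}^{-q}\ge c/(1+ca_{1}^{q})$.
\end{proof}

\section{Proof of convergence without bounded dual iterates}

In this section, we show that some polynomial rate always holds. In the proofs of the upper bounds, we may assume that $h$ never vanishes.

\begin{thm}\label{thm:general}
Suppose Assumption \ref{assu:data} holds. Then Algorithm \ref{alg:main} satisfies $h^{n}=O(n^{-1/(4w+1)})$.
\end{thm}

\begin{proof}
Let $L_{n}$ be the length of the path of $x$ in round $n$. By Lemma \ref{lem:basic}(1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:descent}
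h^{n}-h^{n+1}\ge L_{n}^{2}/(2w).
\end{equation}
At the end of round $n$, Lemma \ref{lem:basic}(3) gives $\ip{\bar{x}}{x}\le\sum_{\alpha}\|z_{\alpha}^{*}\|\,d(x,C_{\alpha})\le c_{1}L_{n}$ for some constant $c_{1}\ge1$. So
\begin{equation}\label{eq:gap-bound}
h^{n+1}=\ip{\bar{x}}{x}-\tfrac12\|x\|^{2}+\sum_{\alpha}\ip{z_{\alpha}}{x_{\alpha}-x}\le\Big(c_{1}+\sum_{\alpha}\|z_{\alpha}\|\Big)L_{n}.
\end{equation}
Let $R_{1}$ be the starting value of $c_{1}+\sum_{\alpha}\|z_{\alpha}\|$, and let $R_{n+1}=R_{n}+L_{n}$. A step moves one $z_{\alpha}$ exactly as far as it moves $x$, so \eqref{eq:gap-bound} gives $h^{n+1}\le R_{n+1}L_{n}$. Therefore
\[
\log\frac{h^{n}}{h^{n+1}}\overset{\eqref{eq:descent}}{\ge}\log\Big(1+\frac{L_{n}}{2wR_{n+1}}\Big)\ge\frac{1}{2w}\log\frac{R_{n+1}}{R_{n}}-O(L_{n}^{2}).
\]
Since $\sum_{n}L_{n}^{2}<\infty$, it follows that $R_{n}\lesssim(h^{n})^{-2w}$. Thus $(h^{n+1})^{4w+2}\lesssim L_{n}^{2}\lesssim h^{n}-h^{n+1}$, and Lemma \ref{lem:recur} applies.
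\end{proof}

\begin{rem}\label{rem:bounded}
If the dual iterates are bounded, then \eqref{eq:descent}, \eqref{eq:gap-bound} and Lemma \ref{lem:recur} give $h^{n}=O(1/n)$. So any slower run has unbounded dual iterates, and our examples do not contradict \cite[Theorem 4.2]{Pan18b}.
\end{rem}

\section{The case of one level set}\label{sec:one}

In this section, we prove an exponent that does not depend on $w$, under the following assumption.

\begin{assumption}\label{assu:one}
We have $I=\{1\}$ and $\inf g_{1}<0$. There are finitely many affine functions $\ell_{j}$, with gradients $a_{j}$, such that $g_{1}=\max_{j\in J_{1}}\ell_{j}$ and $C_{\alpha}=\{x:\ell_{j}(x)\le0\text{ for all }j\in J_{\alpha}\}$ for $\alpha\ne1$.
\end{assumption}

Number the steps consecutively. A subscript $t$ refers to the state after $t$ steps, and we omit it when it is clear. Write $z$ for the dual vector of the level set, and $L_{t}$ for the length of the path of $x$ over the last $2w$ steps. These steps include a whole round, and
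\begin{equation}\label{eq:window}
L_{t}^{2}\le4w(h_{t-2w}-h_{t}).
\end{equation}
By Theorem \ref{thm:general}, $h\to0$ and $x\to0$. So for large $t$, any $\ell_{j}$ that is nonnegative at $x$ or at some $x_{\alpha}$ satisfies $\ell_{j}(0)=0$. Let
\[
K:=\Big\{p\in\bigcap_{\alpha}C_{\alpha}:\ip{\bar{x}}{p}=0\Big\}.
\]
Then $0\in K$, and $f(p)-f(x^{*})=\frac12\|p\|^{2}$ for $p\in K$. We use Hoffman's bound \cite{Hof52}: the distance from a point to the solution set of a fixed consistent finite system of linear inequalities is at most a constant times the largest violation.

\begin{lem}\label{lem:poly}
Suppose Assumption \ref{assu:one} holds. There is a sublinear function $\Gamma:X\to\mathbb{R}$ with $\|\cdot\|\lesssim\Gamma(\cdot)\lesssim\|\cdot\|$ such that the following hold for all large $t$ and all $p\in K$.
\begin{enumerate}
\item $h+d(x,K)\lesssim(1+\|z\|)L$.
\item $\sigma_{\alpha}-\ip{z_{\alpha}}{p}\lesssim\sqrt{h}\,\|x_{\alpha}-p\|$ for $\alpha\ne1$.
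\item If the next step is a cut with subgradient $a$, and $g_{1}(x)>0$, then $\Gamma(a)\le1$ and
\[
\sigma_{1}-\ip{z}{p}\le\Gamma(z)g_{1}(x)+O(\sqrt{h}\,\|x-p\|).
\]
\end{enumerate}
\end{lem}

\begin{proof}
For each $\alpha$, write $\ip{z_{\alpha}}{\cdot}-\sigma_{\alpha}=\sum_{j\in J_{\alpha}}y_{j}\ell_{j}$ with $y_{j}\ge0$. For $\alpha=1$, this is possible by Farkas' lemma if we allow the constant function $-1$ as one more $\ell_{j}$ in the sum. For $\alpha\ne1$, we have $z_{\alpha}\in N_{C_{\alpha}}(x_{\alpha})$, so we can arrange that $y_{j}>0$ only if $\ell_{j}(x_{\alpha})=0$. Such $j$ satisfy $\ell_{j}(0)=0$ and $|\ip{a_{j}}{x}|\lesssim L$. In particular, $\sigma_{\alpha}=0$ for $\alpha\ne1$.

We first prove (1). By Carath\'{e}odory's theorem, $\bar{x}-x-z=\sum_{\alpha\ne1}z_{\alpha}$ is a combination of linearly independent vectors among these $a_{j}$. There are finitely many such families, so the coefficients are $O(1+\|z\|)$, and $|\ip{\bar{x}-x-z}{x}|\lesssim(1+\|z\|)L$. Also $|\ip{z}{x}-\sigma_{1}|\le\|z\|L$. Hence
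\[
\ip{\bar{x}}{x}=h+\tfrac12\|x\|^{2}+O\big((1+\|z\|)L\big).
\]
We have $\ip{\bar{x}}{x}\lesssim L$ as in the proof of Theorem \ref{thm:general}. So $h$ and $|\ip{\bar{x}}{x}|$ are both $O((1+\|z\|)L)$. Lemma \ref{lem:basic}(3) and Hoffman's bound give the same estimate for $d(x,K)$.

Call $j$ \emph{tight} if $\ell_{j}$ vanishes on $K$. Fix $p^{\circ}$ in the relative interior of $K$, so that $\ell_{j}(p^{\circ})<0$ whenever $j$ is not tight. For $h\le1$, the point $\sqrt{h}\,p^{\circ}$ lies in $K$, and $\ell_{j}(\sqrt{h}\,p^{\circ})\le\sqrt{h}\,\ell_{j}(p^{\circ})$. Substituting this point into \eqref{eq:identity} gives
\begin{equation}\label{eq:small-mult}
y_{j}\lesssim\sqrt{h}\quad\text{whenever }j\text{ is not tight.}
\end{equation}
The left side of (2) is $\sum_{j\in J_{\alpha}}y_{j}[\ell_{j}(x_{\alpha})-\ell_{j}(p)]$, and the tight $j$ contribute nothing to this sum. So (2) follows from \eqref{eq:small-mult}.

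We now construct $\Gamma$. Let $Q=\{v:\ip{a_{j}}{v}\le1\text{ for all tight }j\in J_{1}\}$, and choose one point $v_{l}$ in each minimal face of $Q$. If $z'$ is a nonnegative combination of the $a_{j}$ with $j\in J_{1}$ tight, then $\sup_{v\in Q}\ip{z'}{v}=\max_{l}\ip{z'}{v_{l}}$. Note that $\ip{a_{j}}{p^{\circ}}$ is zero for tight $j$, and negative for all other $j$ with $\ell_{j}(0)=0$. Adding a large multiple of $p^{\circ}$ to each $v_{l}$ therefore keeps this formula, and ensures that $\ip{a_{j}}{v_{l}}\le1$ for all $j\in J_{1}$ with $\ell_{j}(0)=0$. Define
\[
\Gamma(\cdot):=\max\Big\{\frac{\|\cdot\|}{1+\max_{j}\|a_{j}\|},\;\max_{l}\ip{\cdot}{v_{l}}\Big\}.
\]
In (3), $a$ is a convex combination of vectors $a_{j}$ with $\ell_{j}(x)>0$, so $\Gamma(a)\le1$. Let $z'$ be the sum of $y_{j}a_{j}$ over the tight $j\in J_{1}$. For these $j$, $\ip{a_{j}}{x-p}=\ell_{j}(x)\le g_{1}(x)$. So $(x-p)/g_{1}(x)\in Q$, and $\ip{z'}{x-p}\le\Gamma(z')g_{1}(x)$. To finish, note that $\sigma_{1}=\ip{z}{x}$, that $\|z-z'\|\lesssim\sqrt{h}$ by \eqref{eq:small-mult}, that $\Gamma$ is Lipschitz, and that $g_{1}(x)\lesssim\|x-p\|$.
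\end{proof}

The next lemma is the main step. Roughly, a decrease of $h$ by the fraction $\epsilon$ shrinks the old part of $z$ by the fraction $\epsilon$, while Lemma \ref{lem:basic}(2) lets the new subgradients add at most the fraction $2\epsilon$.

\begin{lem}\label{lem:product}
Suppose Assumption \ref{assu:one} holds. Then $\|z_{t}\|h_{t}$ is bounded.
\end{lem}

\begin{proof}
We only consider large $t$. Let $\Gamma_{t}=\Gamma(z_{t})$ and $\Psi_{t}=1+\Gamma_{t}h_{t}$. For $p\in K$, let $S_{t}(p)=\sum_{\alpha\ne1}[\sigma_{\alpha}-\ip{z_{\alpha}}{p}]\ge0$. Since $d(x,K)\le\|x\|\le\sqrt{2h}$, parts (1) and (2) of Lemma \ref{lem:poly} give
\begin{equation}\label{eq:E}
E_{t}:=\tfrac12d(x_{t},K)^{2}+S_{t}(P_{K}(x_{t}))\lesssim\sqrt{h_{t}}\,(1+\|z_{t}\|)L_{t}.
\end{equation}
We advance in time by one of two rules, according to the size of $E_{t}$.

\textbf{Case 1:} $E_{t}>h_{t}^{5/4}$. We advance by one step. Let $\epsilon_{t}=\|x_{t+1}-x_{t}\|/(1+\|z_{t}\|)$, so that $\Psi_{t+1}\le(1+O(\epsilon_{t}))\Psi_{t}$. If $h_{t-2w}\le2h_{t}$, then
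\[
\epsilon_{t}\overset{\eqref{eq:E}}{\lesssim}\frac{\|x_{t+1}-x_{t}\|L_{t}}{h_{t}^{3/4}}\overset{\eqref{eq:window}}{\lesssim}\frac{h_{t-2w}-h_{t+1}}{h_{t-2w}^{3/4}}\lesssim h_{t-2w}^{1/4}-h_{t+1}^{1/4}.
\]
If $h_{t-2w}>2h_{t}$, the same final bound follows from $\epsilon_{t}\le\sqrt{2h_{t}}$. So the sum of $\epsilon_{t}$ over all uses of Case 1 is finite.

\textbf{Case 2:} $E_{t}\le h_{t}^{5/4}$. Call the present time $s$. Let $H=h_{s}$ and $\eta=H^{1/12}$, so that $E_{s}\le\eta^{3}H$. Fix $p=P_{K}(x_{s})$. For $t\ge s$, let $B_{t}$ be the value of $\sigma_{1}-\ip{z}{p}$ at time $t$, and let
\[
G_{t}:=H-h_{t}+\tfrac12\|x_{t}-p\|^{2}.
\]
We advance to the first $T>s$ with $G_{T}>\eta^{2}H$, which exists because $h_{t}\to0$. From \eqref{eq:identity},
\begin{equation}\label{eq:B}
B_{s}\ge(1-\eta^{3})H\quad\text{and}\quad B_{t}-B_{s}=E_{s}-G_{t}-S_{t}(p).
\end{equation}

Let $s\le t<T$. Then $\|x_{t}-p\|\le\eta\sqrt{2H}$. Each term of $S_{t}(p)$ either has not changed since time $s$, or is $O(\eta H)$ by Lemma \ref{lem:poly}(2). So $B_{t}=(1+O(\eta))B_{s}>0$, and in particular $z_{t}\ne0$. The next step thus has the form $z_{t+1}=\theta z_{t}+\beta a$ with $\theta,\beta\ge0$ and $B_{t+1}\ge\theta B_{t}$. For a cut this is \eqref{eq:aggregate}, and for any other step it holds with $\beta=0$. If $\beta>0$, then Lemma \ref{lem:poly}(3) gives $\Gamma_{t}g_{1}(x_{t})\ge(1-O(\eta))B_{t}$. By Lemma \ref{lem:basic}(2), there is a constant $c_{2}$ such that
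\[
\beta\le\frac{\Gamma_{t}D_{t}}{B_{t}},\quad\text{where }D_{t}:=2(1+c_{2}\eta)(h_{t}-h_{t+1}).
\]
Hence $\Gamma_{t+1}\le\theta\Gamma_{t}+\beta\le\Gamma_{t}(B_{t+1}+D_{t})/B_{t}$. Multiplying these inequalities gives, for $s<t\le T$,
\begin{equation}\label{eq:Gamma}
\frac{\Gamma_{t}}{\Gamma_{s}}\le\frac{B_{t}+D_{t-1}}{B_{s}}\prod_{r=s}^{t-2}\Big(1+\frac{D_{r}}{B_{r+1}}\Big)\le\exp\frac{B_{t}-B_{s}+(2+O(\eta))(H-h_{t})}{B_{s}}.
\end{equation}
For $t<T$, this shows that $\Psi_{t}\le2\Psi_{s}$. For $t=T$, we have $E_{s}\le\eta G_{T}$, so \eqref{eq:B} gives $B_{T}-B_{s}\le-(1-\eta)(H-h_{T})$. Therefore
\[
\log\frac{\Gamma_{T}h_{T}}{\Gamma_{s}H}\overset{\eqref{eq:Gamma}}{\le}(1+O(\eta))\frac{H-h_{T}}{H}+\log\frac{h_{T}}{H}\lesssim\eta\,\frac{H-h_{T}}{H}\lesssim h_{s}^{1/12}-h_{T}^{1/12}.
\]
The sum of the right side over all uses of Case 2 is finite. The two cases together show that $\Psi_{t}$ is bounded.
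\end{proof}

\begin{thm}\label{thm:one-upper}
Suppose Assumption \ref{assu:one} holds. Then Algorithm \ref{alg:main} satisfies $h^{n}=O(1/n^{1/3})$.
\end{thm}

\begin{proof}
Lemmas \ref{lem:poly}(1) and \ref{lem:product} give $h_{t}^{2}\lesssim L_{t}$ for large $t$. By \eqref{eq:window}, $h_{t}^{4}\lesssim h_{t-2w}-h_{t}$. Apply Lemma \ref{lem:recur} along the multiples of $2w$.
\end{proof}

\section{Examples of slow convergence}

In this section, we prove the lower bounds. In both examples, the first cut gives a halfspace whose boundary lies at some height $\tau$ above $x^{*}$. The later cuts alternate between the two sides of a wedge, and each of them lowers $\tau$ by an amount of order $\tau^{2}/\lambda$, where $\lambda$ is the size of the dual vector. The remaining sets are arranged so that $\lambda$ grows.

\subsection{Features common to both examples}

Consider a distributed problem in $\mathbb{R}^{m}\times\mathbb{R}$. Write $(v_{j},s_{j})$ for the component of $x$ at node $j$, and $\mathbf{v}=(v_{j})_{j\in V}$. A node $j\notin I$ has the set $W_{j}\times\mathbb{R}$, where $W_{j}$ is a subspace of $\mathbb{R}^{m}$. A node $i\in I$ has the function
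\begin{equation}\label{eq:wedge}
g_{i}(v,s):=\max\Big\{\ip{\nu_{i}}{v}+\frac{|\ip{u_{i}}{v}|}{\kappa},\;2\Big(\ip{\nu_{i}}{v}+\frac{s}{\Lambda^{2}}-1\Big)\Big\},
\end{equation}
where $u_{i},\nu_{i}\in\mathbb{R}^{m}$ are orthonormal, $\kappa>0$, and $\Lambda$ is a large number that is chosen last. Let $y_{i}=\ip{u_{i}}{v_{i}}$, $r_{i}=\ip{\nu_{i}}{v_{i}}$ and $W=\bigcap_{j\notin I}W_{j}$. We require the following.
\begin{itemize}
\item[(A1)] Each $\nu_{i}$ is orthogonal to $W$, and $v\mapsto(\ip{u_{i}}{v})_{i\in I}$ is a bijection from $W$ to $\mathbb{R}^{I}$.
\end{itemize}
The sets of the nodes then meet in $\{0\}\times(-\infty,\Lambda^{2}]$. We shall take $\bar{x}$ with all its $s$-coordinates zero, so $x^{*}=0$. Assumption \ref{assu:data} holds.

A \emph{pattern} is a round of the form
\[
\text{cuts at }I,\quad T_{1},\quad\text{projections at }I,\quad\text{cuts at }I,\quad T_{2},\quad\text{projections at }I,
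\]
where $T_{1}$ and $T_{2}$ are lists of projections at indices outside $I$, which together include all such indices. Patterns satisfy \cite[Assumption 3.8]{Pan18b}. (In the notation of that paper, the projections at $I$ are the step $S_{n,w}=I\cup\{j\}$, where $j\notin I$ is a node whose component already lies in its set.)

For $\tau\in\mathbb{R}^{I}$, the \emph{linear model} of a pattern acts on $\mathbf{v}$ as follows. The steps in $T_{1}$ and $T_{2}$ are orthogonal projections onto subspaces, just as in the algorithm. A projection at $i\in I$ moves $v_{i}$ along $\nu_{i}$ until $r_{i}=\tau_{i}$. The first cut at $i$ moves $v_{i}$ along $u_{i}$ until $y_{i}=\kappa\tau_{i}$, and the second cut moves it along $u_{i}$ until $y_{i}=-\kappa\tau_{i}$.

The linear part of one round of the model is a product of orthogonal projections. By (A1), they have no common nonzero fixed vector, so the product has norm less than $1$. The model of a pattern $\mathcal{P}$ thus has a unique fixed point $\xi_{\mathcal{P}}(\tau)$, which is linear in $\tau$. In the round that starts at $\xi_{\mathcal{P}}(\tau)$, let
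\begin{itemize}
\item $(M\tau)_{i}$ be the total decrease of $r_{i}$ in the two projections at $i$, and
\item $(J\tau)_{i}$ be the increase of $y_{i}$ in the first cut plus its decrease in the second.
\end{itemize}
This defines matrices $M$ and $J$ for each pattern. Let $\mathcal{T}$ be the set of $\tau\in\mathbb{R}^{I}$ with positive entries whose ratios are at most $4$. We use a finite family of patterns with the following property.
\begin{itemize}
\item[(A2)] There is a $\gamma>0$ such that for all $\tau\in\mathcal{T}$ and all patterns $\mathcal{P}$ and $\mathcal{P}'$, the model of $\mathcal{P}'$ iterated from $\xi_{\mathcal{P}}(\tau)$ has $y_{i}\le-\gamma\|\tau\|$ before every first cut at $i$, and $y_{i}\ge\gamma\|\tau\|$ before every second cut at $i$.
\end{itemize}

Call a state of Algorithm \ref{alg:main} \emph{regular} if for each $i\in I$,
\begin{equation}\label{eq:form}
z_{i}=(\zeta_{i}u_{i}+\lambda_{i}\nu_{i},\;\mu_{i}/\Lambda^{2}),\qquad O_{i}=\{p:\ip{z_{i}}{p}\le\mu_{i}\},\qquad0<\mu_{i}\le\lambda_{i},
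\end{equation}
the point $(v_{i},s_{i})$ lies on the boundary of $O_{i}$, and, with $\tau_{i}:=\mu_{i}/\lambda_{i}$, we have $\|\mathbf{v}-\xi_{\mathcal{P}}(\tau)\|\le\gamma\|\tau\|/2$ for some pattern $\mathcal{P}$.

We now choose the start. Fix a pattern $\mathcal{P}$. Let the $\mathbf{v}$-part of $\bar{x}$ be $\xi_{\mathcal{P}}(1,\dots,1)$, with $\Lambda\nu_{i}$ added at each node $i\in I$. Start with all dual vectors zero and each $O_{i}$ the whole space, and prefix the first round with one extra cut at each $i\in I$. At $\bar{x}$, the two terms in \eqref{eq:wedge} are $\Lambda+O(1)$ and $2\Lambda$. So for large $\Lambda$ this cut uses the second term, and it gives a regular state with $\zeta_{i}=0$ and $\lambda_{i}=\mu_{i}=\Lambda/(1+\Lambda^{-4})$. (The algorithm in \cite{Pan18b} reaches the same state if that second term is its initial minorant.)

Whenever \eqref{eq:form} holds, $\sigma_{i}=\mu_{i}$ and $\sum_{j\in V}s_{j}=-\mu/\Lambda^{2}$, where $\mu:=\sum_{i\in I}\mu_{i}$. Hence
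\begin{equation}\label{eq:mu-bounds}
h\ge\mu\quad\text{and}\quad\|x-x^{*}\|\ge\frac{\mu}{\Lambda^{2}\sqrt{|V|}}.
\end{equation}
It is therefore enough to bound $\mu$ from below. The next lemma shows that $M$ and $J$ govern the algorithm.

\begin{lem}\label{lem:block}
Suppose \textup{(A1)} and \textup{(A2)} hold, and let $\epsilon,c_{0}>0$. There is an integer $N$ such that the following holds for all large $\Lambda$. Suppose that the run started above is in a regular state with $\tau\in\mathcal{T}$ and $\lambda_{i}\ge c_{0}\Lambda$ for all $i\in I$. Then a block of $N$ rounds of any one pattern leads to a regular state, whose values $\lambda^{+}$ and $\tau^{+}$ satisfy
\begin{equation}\label{eq:block}
\big|\lambda_{i}^{+}-\lambda_{i}-N(M\tau)_{i}\big|\le\epsilon N\|\tau\|,\qquad\Big|\lambda_{i}\log\frac{\tau_{i}}{\tau_{i}^{+}}-N\kappa(J\tau)_{i}\Big|\le\epsilon N\|\tau\|.
\end{equation}
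During the block, \eqref{eq:form} holds and each $\mu_{i}$ changes by a factor of at most $2$.
\end{lem}

\begin{proof}
Run the linear model from the present $\mathbf{v}$, with $\tau$ frozen at its present value. Its steps are nonexpansive, so the sign conditions in (A2) hold with $\gamma/2$ in place of $\gamma$. It converges geometrically to its fixed point. So the changes that define $M$ and $J$, summed over $N$ rounds, differ from $NM\tau$ and $NJ\tau$ by at most a multiple of $\|\tau\|$ that is independent of $N$. Fix $N$ so large that these errors contribute at most $\epsilon N\|\tau\|/2$ to either estimate in \eqref{eq:block}, and that the model ends within $\gamma\|\tau\|/4$ of its fixed point.

From here on, the constants in $O(\cdot)$ may depend on $N$, but not on $\Lambda$ or the state. Let $e=\|\tau\|/\Lambda$. We show by induction on the steps of the block that \eqref{eq:form} persists, that $\mathbf{v}$ is within $O(e)$ of the model, and that $\lambda_{i}$ and $\tau_{i}$ have changed by $O(\|\tau\|)$ and $O(e)$ respectively. The steps in $T_{1}$ and $T_{2}$ agree with the model, so we only need to consider steps at a node $i\in I$.

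We need two bounds first. At all times $\frac12\|x\|^{2}\le h\le\frac12\|\bar{x}\|^{2}$, so $s_{i}=O(\Lambda)$. Next, by (A1) there is a $d\in W$ with $\ip{u_{i}}{d}=1$ and $\ip{u_{i'}}{d}=0$ for all other $i'\in I$. Sum the $v$-components of $\bar{x}-x=\sum_{\alpha}z_{\alpha}$ over the nodes, and take the inner product with $d$. The dual vectors of the edges sum to zero, and $d$ is orthogonal to all the $\nu_{i'}$ and to the dual vectors of the nodes outside $I$. Since $\mathbf{v}=O(\|\tau\|)=O(1)$, we get $\zeta_{i}=O(1)$. Thus $\hat{z}:=z_{i}/\lambda_{i}$ satisfies
\begin{equation}\label{eq:normal}
\hat{z}=(\nu_{i},0)+O(1/\Lambda)\quad\text{and}\quad\ip{\hat{z}}{(v_{i},s_{i})}=r_{i}+O(e).
\end{equation}

\emph{A projection at $i$.} Let $\rho=[\ip{\hat{z}}{(v_{i},s_{i})}-\tau_{i}]/\|\hat{z}\|^{2}$, which is $r_{i}-\tau_{i}+O(e)$ by \eqref{eq:normal}. Since $\lambda_{i}+\rho>0$, the step subtracts $\rho\hat{z}$ from $(v_{i},s_{i})$ and multiplies $z_{i}$ by $1+\rho/\lambda_{i}$. So $v_{i}$ moves as in the model up to $O(e)$, $\tau_{i}$ is unchanged, and $\lambda_{i}$ grows by the decrease of $r_{i}$, up to $O(e)$.

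\emph{A cut at $i$.} We treat the second cut, as the first is symmetric. Here $y_{i}\ge\gamma\|\tau\|/4$. The point $(v_{i},s_{i})$ is on the boundary of $O_{i}$, so $r_{i}=\tau_{i}+O(e)$. Since $\tau_{i}\le1$, the second term in \eqref{eq:wedge} is less than $r_{i}$. So the subgradient is $a=(\nu_{i}+u_{i}/\kappa,0)$, and the new halfspace is $\{p:\ip{a}{p}\le0\}$. The component of $a$ orthogonal to $\hat{z}$ is $a'=(u_{i}/\kappa,0)+O(1/\Lambda)$. Let
\[
\beta:=\frac{r_{i}+y_{i}/\kappa}{\|a'\|^{2}}=\kappa(y_{i}+\kappa\tau_{i})+O(e)\quad\text{and}\quad\theta:=1-\frac{\beta\ip{a}{\hat{z}}}{\lambda_{i}\|\hat{z}\|^{2}}=1-O(e).
\]
Both numbers are positive. The point $(v_{i},s_{i})-\beta a'$ lies on the boundaries of both halfspaces, and $z_{i}+\beta a'=\theta z_{i}+\beta a$. By the KKT conditions, this point is the result of the cut. So $v_{i}$ moves as in the model up to $O(e)$. The form \eqref{eq:form} is kept, with $\mu_{i}$ replaced by $\theta\mu_{i}$, and $\lambda_{i}$ replaced by $\theta\lambda_{i}+\beta=\lambda_{i}+O(e)$. Hence $\log\tau_{i}$ decreases by
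\[
\log\Big(1+\frac{\beta}{\theta\lambda_{i}}\Big)=\frac{\kappa(y_{i}+\kappa\tau_{i})+O(e)}{\lambda_{i}},
\]
where $y_{i}+\kappa\tau_{i}$ is the decrease of $y_{i}$ in the model, up to $O(e)$.

This completes the induction. Summing over the block and taking $\Lambda$ large gives all the claims.
\end{proof}

\subsection{One level set}

We now show that the exponent in Theorem \ref{thm:one-upper} is sharp.

\begin{thm}\label{thm:one-lower}
Let $k\ge2$ and $\varepsilon>0$. There is a distributed problem in $\mathbb{R}^{4}$ on the star with $2k+1$ nodes, with a level set at the center and hyperplanes at the leaves, that satisfies Assumption \ref{assu:one} and has the following property. For a run of Algorithm \ref{alg:main} that starts from zero dual vectors and uses one fixed order in every round after the first, there is a $c>0$ such that
\[
\min\{h^{n},\|x^{n}-x^{*}\|\}\ge c\,n^{-\frac{k+1}{3k-1}-\varepsilon}\quad\text{for all }n\ge1.
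\]
\end{thm}

The exponent $\frac{k+1}{3k-1}$ tends to $\frac13$ as $k\to\infty$. It equals $\frac35$ for the star with five nodes, which is the graph in the experiments of \cite{Pan18b}.

\begin{proof}
Let $m=3$, let $I$ consist of the center, and let $\psi,\chi>0$ be small angles. Put
\[
\nu=(0,1,0),\quad u=(\cos\chi,0,\sin\chi),\quad Y=\frac{\tan\psi}{\cos\chi},\quad\kappa=Y\big(1-\tfrac12\sin^{2}\chi\big).
\]
For $j=1,\dots,k$, let $\psi_{j}=(1-j/k)\psi$. Give the leaf $(j,\pm)$ the plane spanned by $(0,0,1)$ and $(\pm\sin\psi_{j},\cos\psi_{j},0)$. Then $W$ is the third coordinate axis, and (A1) holds. A \emph{visit} to a leaf is the pair of projections at its edge and at the leaf, repeated $q$ times. We use one pattern, in which $T_{1}$ visits $(1,+),\dots,(k,+)$ and $T_{2}$ visits $(1,-),\dots,(k,-)$.

As $q\to\infty$, a visit converges to the orthogonal projection onto the subspace where the center and the leaf agree and lie in the plane of the leaf. The limiting linear model is still a strict contraction. So the fixed point, $M$, $J$ and the values of $y$ before the cuts converge to those of the limiting model.

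We find these for $\tau=1$ by exhibiting a periodic orbit. Let each leaf hold the projection onto its plane of the point with which the center arrives. A visit then moves the center to that projection and leaves the leaf unchanged. Suppose that after the first cut the center is at
\[
p=\big(\tan\psi,\;1,\;\tfrac12Y\sin\chi\big).
\]
This point has $y=\kappa$, as it should. The list $T_{1}$ takes it to $(0,R,\frac12Y\sin\chi)$, where $R=\cos^{k}(\psi/k)/\cos\psi$. The projection at the center replaces $R$ by $1$. Now $y=\frac12Y\sin^{2}\chi>0$, so the second cut subtracts $Yu$. The result is the image of $p$ under a change of sign of the first and third coordinates. The rest of the cycle is the mirror image of these steps, and it returns the center to $p$.

So (A2) holds for large $q$, and $M\to2(R-1)$ and $J\to2Y$ as $q\to\infty$. As $\psi,\chi\to0$,
\[
2(R-1)=\big(1-\tfrac1k+o(1)\big)\psi^{2}\quad\text{and}\quad2\kappa Y=(2+o(1))\psi^{2}.
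\]
We can therefore fix $\psi$ and $\chi$, then $q$, and then $\epsilon>0$, so that $4\epsilon<M<\kappa J$ and
\[
\varrho:=\frac{\kappa J-M+3\epsilon}{\kappa J+M-4\epsilon}\le\frac{k+1}{3k-1}+\varepsilon.
\]

Apply Lemma \ref{lem:block} with $c_{0}=\frac12$. By \eqref{eq:block}, $\lambda$ increases in every block, so the lemma applies to all the blocks. Let $U=\lambda/\tau\ge\Lambda/2$, and recall that $\mu=\lambda\tau$. For large $\Lambda$, \eqref{eq:block} gives
\[
U^{+}\ge U+N(\kappa J+M-4\epsilon)\quad\text{and}\quad\log\frac{\mu^{+}}{\mu}\ge-\frac{N(\kappa J-M+3\epsilon)}{U}.
\]
So $\log\mu$ falls by at most $\varrho/l$ in block number $l+1$, for each $l\ge1$. After $l$ blocks, $\mu$ is thus at least a positive multiple of $l^{-\varrho}$. The conclusion follows from \eqref{eq:mu-bounds}.
\end{proof}

\subsection{Two level sets}

With two level sets, Lemma \ref{lem:product} fails. The other nodes can shift $\mu$ from one level set to the other with little loss, and the level set that carries a small share of $\mu$ can lower its $\tau_{i}$ almost for free.

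\begin{thm}\label{thm:two-lower}
There are absolute constants $C$ and $w_{0}$ such that the following holds for all $w\ge w_{0}$. There is a polyhedral distributed problem in $\mathbb{R}^{6}$ on a star, with two level sets, that satisfies Assumption \ref{assu:data}, and a run of Algorithm \ref{alg:main} from zero dual vectors with at most $w$ steps per round, such that for some $c>0$,
\[
\min\{h^{n},\|x^{n}-x^{*}\|\}\ge c\,n^{-C/w}\quad\text{for all }n\ge1.
\]
Every round after the first follows one of two fixed orders.
\end{thm}

\begin{proof}
Let $k=\lfloor(w-13)/2\rfloor$, $\delta=1/k$ and $\omega=e^{2\pi\mathrm{i}/k}$. Let $m=5$, and write $v=(y,\rho,a)\in\mathbb{R}^{2}\times\mathbb{R}^{2}\times\mathbb{R}$. We regard $\rho$ and $\tau$ also as complex numbers. The star has a center with $W_{j}=\mathbb{R}^{5}$, the two leaves in $I=\{1,2\}$, and $k$ more leaves with the hyperplanes
\begin{equation}\label{eq:ring}
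\{v:a=\varphi\operatorname{Re}(\omega^{-j}\rho)\},\qquad j=1,\dots,k,
\end{equation}
where $\varphi>0$ is small. Let $u_{i}$ and $\nu_{i}$ be the coordinate vectors of the $i$th entries of $y$ and $\rho$. Then $W=\{v:\rho=0,\,a=0\}$, and (A1) holds.

We use two patterns $\mathcal{P}_{\pm}$, both with $T_{1}$ empty. In $\mathcal{P}_{+}$, the list $T_{2}$ consists of the (trivial) projection at the center, the two edges to $I$, and then the edge and the leaf of each hyperplane \eqref{eq:ring} in the order $j=1,\dots,k$. In $\mathcal{P}_{-}$, the order is $j=k-1,\dots,1,k$, which amounts to replacing $\omega$ by $\bar{\omega}$. No round has more than $2k+13\le w$ steps.

\textbf{Step 1: The matrices $J$ and $M$.} In the linear models, the $y$-coordinates evolve independently of the others. At the fixed point of either pattern, every node has $y=-\kappa\tau$. So $y_{i}=-\kappa\tau_{i}$ before each first cut, and $y_{i}=\kappa\tau_{i}$ before each second cut. Thus (A2) holds, and $J\tau=4\kappa\tau$.

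Now consider the coordinates $(\rho,a)$ along the periodic orbit of $\mathcal{P}_{+}$. Once per round, each leaf is averaged with the center and then projected onto an affine hyperplane $\Pi$. (For $i\in I$, $\Pi=\{\rho_{i}=\tau_{i}\}$.) If the center arrives with $p$ and the leaf holds $p'\in\Pi$, then periodicity gives $p'=P_{\Pi}(\frac{p+p'}{2})$, so $p'=P_{\Pi}(p)$. The averaging therefore displaces the center by $\frac12(P_{\Pi}(p)-p)$, and the projection displaces the leaf by the same vector. The displacements of the center add up to zero over a round. Hence $M\tau$ is the total displacement of $\rho$ at the center caused by the $k$ leaves \eqref{eq:ring}.

Let $a_{j}$ be the $a$-coordinate of the center after the $j$th of these leaves. The leaves in $I$ do not change this coordinate, so its value before the first of the $k$ leaves is $a_{0}=a_{k}$. The $j$th hyperplane has the normal $(-\varphi\omega^{j},1)$, so
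\[
M\tau=\varphi\sum_{j=1}^{k}\omega^{j}(a_{j-1}-a_{j}).
\]
The linear model is a strict contraction for $\varphi=0$ as well, since the nodes in $I$ fix both $y$ and $\rho$. Its fixed point then has $(\rho,a)=(\tau,0)$ at all nodes. By smooth dependence on $\varphi$, we have $(\rho,a)=(\tau,0)+O_{k}(\varphi\|\tau\|)$ along the periodic orbit, where the constants in $O_{k}$ depend only on $k$. Since the center moves halfway to each hyperplane,
\[
2a_{j}=a_{j-1}+\varphi\operatorname{Re}(\omega^{-j}\tau)+O_{k}(\varphi^{2}\|\tau\|).
\]
The periodic solution is $a_{j}=\varphi\operatorname{Re}\big(\omega^{-j}\tau/(2-\omega)\big)+O_{k}(\varphi^{2}\|\tau\|)$. Using $\sum_{j}\omega^{2j}=0$, we get
\[
M\tau=\frac{k\varphi^{2}}{2}\cdot\frac{\omega-1}{2-\omega}\,\tau+O_{k}(\varphi^{3}\|\tau\|),\quad\text{where}\quad\frac{k}{2}\cdot\frac{\omega-1}{2-\omega}=\pi\mathrm{i}+O(\delta).
\]
From here on, the constants in $O(\cdot)$ are absolute. Fix $\varphi$ small in terms of $k$, let $b=\pi\varphi^{2}$, and choose $\kappa$ so that $4\kappa^{2}=b\delta$. For the pattern $\mathcal{P}_{\pm}$, we now have
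\begin{equation}\label{eq:MJ}
M\tau=\pm b(-\tau_{2},\tau_{1})+O(b\delta\|\tau\|)\quad\text{and}\quad\kappa J\tau=b\delta\tau.
\end{equation}

\textbf{Step 2: One block.} Apply Lemma \ref{lem:block} with $\epsilon=b\delta/10$ and $c_{0}=\delta/8$. Let $p_{i}=\mu_{i}/\mu$ be the share of node $i$, and define the \emph{duration} of a block to be
\[
\Delta:=Nb\,\tau_{1}\tau_{2}/\mu,
\]
evaluated at its start. As long as the lemma applies, $\Delta\le Nb/(c_{0}\Lambda)$, and we take $\Lambda$ so large that this is at most $\delta/100$. For $\tau\in\mathcal{T}$, we have $\|\tau\|\le5\min_{i}\tau_{i}$. So with $\{i,i'\}=\{1,2\}$, \eqref{eq:block} and \eqref{eq:MJ} give
\begin{equation}\label{eq:tau-rate}
\frac12\cdot\frac{\delta\tau_{i}}{p_{i}\tau_{i'}}\,\Delta\le\log\frac{\tau_{i}}{\tau_{i}^{+}}\le\frac32\cdot\frac{\delta\tau_{i}}{p_{i}\tau_{i'}}\,\Delta.
\end{equation}
Next, $\mu_{i}^{+}-\mu_{i}=\tau_{i}(\lambda_{i}^{+}-\lambda_{i})+\lambda_{i}^{+}(\tau_{i}^{+}-\tau_{i})$. So under $\mathcal{P}_{\pm}$, the changes in $\mu_{1}$ and $\mu_{2}$ are $(\mp1+O(\delta))\mu\Delta$ and $(\pm1+O(\delta))\mu\Delta$. Therefore
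\begin{equation}\label{eq:share-rate}
p_{1}^{+}-p_{1}=(\mp1+O(\delta))\Delta\quad\text{and}\quad\log(\mu^{+}/\mu)=O(\delta)\Delta.
\end{equation}

\textbf{Step 3: One phase.} Suppose that $1\le\tau_{1}/\tau_{2}\le3$ and $p_{1},p_{2}\ge\delta/2$, as is the case at the start. A \emph{phase} runs blocks until $\tau_{1}/\tau_{2}\le\frac12$, using $\mathcal{P}_{+}$ when $p_{1}>\delta$ and $\mathcal{P}_{-}$ otherwise. Let $t$ be the total duration of its blocks so far. The estimates in this step and the next are proved together by induction on the blocks. They include the conditions $\tau\in\mathcal{T}$ and $\lambda_{i}\ge c_{0}\Lambda$ that Lemma \ref{lem:block} needs for the following block.

For large $k$, \eqref{eq:share-rate} shows that a block moves $p_{1}$ toward $\delta$ by an amount between $\Delta/2$ and $2\Delta$. So $p_{1}\ge\delta/2$ throughout, $p_{1}\le2\delta$ once $t\ge2$, and $p_{2}\ge\frac12\min\{\delta+t,1\}$. Every block of the phase starts with $\tau_{2}/\tau_{1}<2$. By \eqref{eq:tau-rate}, the total decrease of $\log\tau_{2}$ while $t\le21$ is thus at most
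\[
\sum_{\text{blocks}}\frac{6\delta\Delta}{\min\{\delta+t,1\}}=O\big(\delta\log(1/\delta)\big),
\]
which is less than $\log\frac43$ for large $k$. Since $\tau_{1}$ does not increase, $\tau_{1}/\tau_{2}$ stays below $4$.

Once $t\ge2$, \eqref{eq:tau-rate} shows that each block lowers $\log\tau_{1}$ by at least $\Delta/8$. As $17/8>\log8$, the phase ends with $t\le21$. On the other hand, no block lowers $\log\tau_{1}$ by more than $12\Delta$. So the phase ends with $t\ge\frac{1}{12}\log2$ and $\frac13\le\tau_{1}/\tau_{2}\le\frac12$. It has reduced $\tau_{1}\tau_{2}$ by a factor of at least $2$. We can now begin the next phase, with the roles of the nodes $1$ and $2$, and of $\mathcal{P}_{+}$ and $\mathcal{P}_{-}$, exchanged.

\textbf{Step 4: Counting the rounds.} Number the phases $l=0,1,\dots$. At the start, $\mu\ge\Lambda$ and $\tau=(1,1)$. By \eqref{eq:share-rate}, there is an absolute constant $C_{1}$ such that at both ends of each block of phase $l$,
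\begin{equation}\label{eq:phase}
\mu\ge\Lambda e^{-C_{1}\delta(l+1)}\quad\text{and}\quad\tau_{1}\tau_{2}\le2^{-l}.
\end{equation}
Take $k$ so large that $e^{C_{1}\delta}\le\frac43$. Since $\tau_{i}\le2\sqrt{\tau_{1}\tau_{2}}$, we have
\[
\lambda_{i}=\frac{p_{i}\mu}{\tau_{i}}\overset{\eqref{eq:phase}}{\ge}\frac{\delta\Lambda}{4}\Big(\frac34\Big)^{l+1}2^{l/2}\ge c_{0}\Lambda,
\]
which closes the induction.

A block of duration $\Delta$ has $N=\Delta\mu/(b\tau_{1}\tau_{2})$ rounds. By \eqref{eq:phase} and the lower bound on $t$ in Step 3, the number of rounds in phase $l$ is at least a fixed positive multiple of $(3/2)^{l}$. So if round $n$ lies in phase $l$, then $l$ exceeds $\log n/\log\frac32$ by at most a constant. By \eqref{eq:phase} again, $\mu$ is at least a positive multiple of $n^{-C_{1}\delta/\log(3/2)}$ in round $n$. Since $\delta\le3/w$ for large $w$, the conclusion follows from \eqref{eq:mu-bounds}.
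\end{proof}

\begin{rem}
Since $\frac12\|x^{n}-x^{*}\|^{2}\le h^{n}$, Theorems \ref{thm:general} and \ref{thm:two-lower} show that the worst case exponent is of order $1/w$ for the primal error as well as for the gap. For one level set, our bounds match for the gap, but they only place the exponent of the primal error between $1/6$ and $1/3$. We also do not know whether the exponent of the gap can fall below $1/3$ for polyhedral data when every round follows the same order.
\end{rem}

\end{document}
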